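# The Exact Minimax Precision of the Zero-Beta Rate in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the zero-beta rate in a Gaussian factor model with $n$ assets, $T$ periods and random pricing errors. The model has a known number of strong latent factors with i.i.d. innovations. Idiosyncratic errors are independent across assets and may be nonstationary, with absolute autocovariances summing to at most $\kappa$ at each date. As $n,T\to\infty$ at any relative rate, the minimax asymptotic variance is

$$\frac{\Xi}{n}+\frac{\kappa^2\|b\|^2}{\pi^2T^3},$$

where $\Xi$ is the variance given by Giglio and Xiu and $b$ depends only on the distribution of betas. An explicit estimator attains this bound without knowing $\kappa$. Root-$n$ estimation is therefore possible exactly when $n=O(T^3)$, whereas the central limit theorem for the three-pass estimator generally requires $n=o(T^2)$. If autocovariances decay like $|s-t|^{-\nu}$ with $\nu\ge1$, the boundary is $n\asymp T^{2\nu+1}$. With stationary errors there is no boundary.

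## I Theoretical Results

Theorem I.3 in the appendix of Giglio and Xiu (2020, henceforth GX) states that the three-pass estimator of the zero-beta rate is root-$n$ consistent and asymptotically normal. It places no condition on the relative size of $n$ and $T$, and it allows nonstationary idiosyncratic errors. We show that no estimator has this property at that level of generality, and we determine what can be achieved.

We begin with the range in which the three-pass limit is valid. We then give the lower bound and an estimator that attains it, constant included. Last, we examine stronger restrictions on the errors. The limit theory of GX for risk premia is unaffected.

### I.1 The Model

Let $\iota$ be the $T$-vector of ones and $\mathbb M=\mathbb I_T-\iota\iota'/T$. Let $V$ be the $T\times p$ matrix of factor innovations, with rows $v_t'$. We observe the return histories

$$r_i=(\gamma_0+\alpha_i)\iota+(\iota\gamma'+V)\beta_i+u_i,\qquad i=1,\dots,n,$$

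and estimate $\gamma_0$.

**Assumption 1.** *The number $p$ is fixed and known. The variables $v_t\sim\mathcal N(0,\mathbb I_p)$, $\alpha_i\sim\mathcal N(0,\sigma^2)$, $\beta_i\sim\mathcal N(\beta_0,B)$ and $u_i\sim\mathcal N(0,\Gamma)$ are all independent.*

**Assumption 2.** *For a constant $K>1$ and some $0<\kappa\le K/3$:*

*(i) $\vartheta=(\gamma_0,\gamma,\sigma^2,\beta_0,B)$ lies in the set $\Theta$ on which $|\gamma_0|,\|\gamma\|\le K$, and $\sigma^2$, $\|\beta_0\|$ and the eigenvalues of $B$ belong to $[1/K,K]$.*

*(ii) $\Gamma$ lies in the set $\mathcal G(\kappa)$ of covariance matrices with $\Gamma_{tt}\le K$ and $\sum_{s\ne t}|\Gamma_{st}|\le\kappa$ for all $t$.*

Part (ii) is the serial dependence condition in Assumption I.4 of GX and Assumption E of Bai (2003), with its constant made explicit. Our lower bounds apply to any model containing this one. Our upper bounds are proved for this model only.

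Define

$$b=B^{-1}\beta_0,\qquad \Xi=\sigma^2(1+\beta_0'b),\qquad s_{n,T}^2=\frac{\Xi}{n}+\frac{\kappa^2\|b\|^2}{\pi^2T^3}.$$

With $\Sigma^\beta=B+\beta_0\beta_0'$, we have $\Xi=\sigma^2/(1-\beta_0'(\Sigma^\beta)^{-1}\beta_0)$, which is the variance in GX. Let $\zeta_0$ be the intercept in the infeasible regression of $\alpha_i$ on $(1,\beta_i)$. Then $(n/\Xi)^{1/2}\zeta_0\xrightarrow{\mathcal L}\mathcal N(0,1)$.

Limits are taken along arbitrary sequences with $n,T\to\infty$. Stochastic orders are uniform over $\Theta\times\mathcal G(\kappa)$, and $\Phi$ is the standard normal distribution function.

### I.2 The Range of Validity of the Three-Pass Estimator

Let $\widehat m$ and $\widehat S$ be the cross-sectional mean and covariance matrix of the $r_i$, with divisor $n$. Let $\widehat V$ contain the leading $p$ eigenvectors of $\sum_i\mathbb Mr_ir_i'\mathbb M$, scaled so that $\widehat V'\widehat V=T\mathbb I_p$. For a $T\times T$ matrix $D$, define $w(D)$ and $\widehat\gamma_0(D)$ by

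$$w(D)\in \iota/T+\operatorname{span}(\widehat V),\qquad \widehat V'(\widehat S-D)w(D)=0,\qquad \widehat\gamma_0(D)=\widehat m'w(D).\tag{I.1}$$

Estimators are set to zero when their defining equations are singular. The three-pass estimator is $\widehat\gamma_0(0)$, the intercept in the regression of average returns on $\widehat\beta_i=\widehat V'r_i/T$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\widehat\gamma_0(0)-\gamma_0=\zeta_0+\frac{\operatorname{tr}\Gamma}{T^2}\,b'\gamma+o_p(n^{-1/2}+T^{-1}).$$

*In particular, if $\Gamma=\mathbb I_T$ and $\vartheta$ is fixed with $b'\gamma\ne0$, then $n^{1/2}(\widehat\gamma_0(0)-\gamma_0)\xrightarrow{\mathcal L}\mathcal N(0,\Xi)$ if and only if $n/T^2\to0$.*

The zero-beta statement in GX thus needs a rate condition even with i.i.d. errors. Their proof leaves a remainder of order $o_p(n^{-1/2}+T^{-1/2})$, which need not vanish after multiplication by $n^{1/2}$.

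The bias itself is the classical errors-in-variables bias. For observed factors, corrections are given by Shanken (1992), Gagliardini et al. (2016), Kim and Skoulakis (2018) and Raponi et al. (2020). Jegadeesh et al. (2019) and Anatolyev and Mikusheva (2022) use sample splitting. For latent factors in short panels, Zaffaroni (2019) takes $\Gamma$ to be spherical and Fortin et al. (2024) take it to be diagonal. These methods are designed for serially uncorrelated errors. We ask how much of the bias can be removed when serial dependence is unknown.

### I.3 A Lower Bound for All Estimators

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, where $\kappa$ may vary with $(n,T)$. Let $\Theta_0\subset\Theta$ be a neighborhood of an interior point. For every sequence of estimators $\widetilde\gamma_0$ and every $x>0$,*

$$\limsup\ \inf_{\vartheta\in\Theta_0,\ \Gamma\in\mathcal G(\kappa)}\mathrm P\big(|\widetilde\gamma_0-\gamma_0|\le x\,s_{n,T}\big)\le2\Phi(x)-1.$$

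*This remains true if $V$, $\beta_0$ and $B$ are revealed, and if $\Gamma$ must also satisfy $|\Gamma_{st}|\le2\kappa/T$ for $s\ne t$.*

Since $V$ may be revealed, noisy proxies for the factor innovations cannot help. The obstruction also differs from the one in Zhu (2019), whose minimax bounds concern weak factors.

To see its source, take

$$\Gamma(a)=2\kappa\,\mathbb I_T+(\iota a'+a\iota')/T,\qquad a\in[-\kappa,\kappa]^T.\tag{I.2}$$

No autocorrelation exceeds $1/(T-1)$ in absolute value. Given $V$, the $r_i$ are i.i.d. normal, with mean and covariance

$$(\gamma_0+\beta_0'\gamma)\iota+V\beta_0,\qquad(\sigma^2+\gamma'B\gamma)\iota\iota'+\iota z'+z\iota'+VBV'+2\kappa\,\mathbb I_T,\tag{I.3}$$

where $z_t=v_t'B\gamma+a_t/T$. Even with infinitely many assets, separating $\gamma_0$ from $\beta_0'\gamma$ requires a regression of $z_t$ on $v_t$. That regression has $T$ observations and unknown errors bounded by $\kappa/T$.

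The smallest Fisher information of a density on $[-\kappa,\kappa]$ is $\pi^2/\kappa^2$, attained by a squared cosine (Huber, 1974; Bickel, 1981). This explains the second term of $s_{n,T}^2$. The next result shows that nothing in $\mathcal G(\kappa)$ is harder than (I.2), even when the factors are latent.

### I.4 An Estimator That Attains the Bound

Let $\widehat\beta_0$ and $\widehat B$ be the cross-sectional mean and covariance of the $\widehat\beta_i$. Put

$$\widehat b=\widehat B^{-1}\widehat\beta_0,\qquad\widehat\Xi=w(0)'\widehat Sw(0)\,(1+\widehat\beta_0'\widehat b).$$

*First correction.* Let $Q=\mathbb M-\widehat V\widehat V'/T$ and $\tau=T^{-1/8}$. Let $\mathcal S$ keep the diagonal of a matrix and replace every other entry $x$ by $\operatorname{sign}(x)(|x|-\tau)_+$. Set $\widehat\Gamma=\mathcal S(Q\widehat SQ)$. This is the residual thresholding of Fan et al. (2013), applied across dates.

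*Second correction.* Thresholding misses the small entries in (I.2). To deal with them, compute

$$y=T\,\mathbb M(\widehat S-\widehat\Gamma)w(\widehat\Gamma),\qquad \widehat k=\frac{\max_sy_s-\min_sy_s}{2}+\frac1{\log T},\qquad x_t=\frac{y_t-(\max_sy_s+\min_sy_s)/2}{\widehat k}.$$

With $\psi(x)=\tan(\pi x/2)$, define

$$\widehat\phi_t=\frac{2\widehat k}{\pi}\cdot\frac{\psi(x_t)}{1+T^{-1}\sum_s\psi(x_s)^2}.$$

As in Huber (1964), $\psi$ is proportional to the score of the least favorable density. The estimator and its standard error are

$$\widehat\gamma_0^*=\begin{cases}\widehat\gamma_0(0),&n<T^{7/4},\\ \widehat\gamma_0(\widehat\Gamma),&T^{7/4}\le n<T^{5/2},\\ \widehat\gamma_0(\widehat\Gamma)-T^{-2}\,\widehat b'\widehat V'\widehat\phi,&n\ge T^{5/2},\end{cases}\qquad \widehat s^2=\frac{\widehat\Xi}{n}+\frac{\widehat k^2\|\widehat b\|^2}{\pi^2T^3}\,1_{\{n\ge T^{5/2}\}}.$$

Neither uses $\kappa$ or $K$.

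**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\kappa$ fixed. Then $\widehat s\le(1+o_p(1))s_{n,T}$ and, for every $x>0$,*

$$\liminf\ \inf_{\Theta\times\mathcal G(\kappa)}\mathrm P\big(|\widehat\gamma_0^*-\gamma_0|\le x\,\widehat s\big)\ge2\Phi(x)-1.$$

*Consequently,*

$$\sup_{\widetilde\gamma_0}\ \inf_{\Theta\times\mathcal G(\kappa)}\mathrm P\big(|\widetilde\gamma_0-\gamma_0|\le x\,s_{n,T}\big)\to2\Phi(x)-1.$$

The last display is the sense in which $s_{n,T}^2$ is the minimax asymptotic variance. The first gives valid confidence intervals at every relative rate of $n$ and $T$.

The cutoffs are chosen for the asymptotic argument and are not tuned to finite samples. The $T^{-3}$ term is relevant to large cross-sections observed over short windows. It has little bearing on the long portfolio panel used by GX.

### I.5 Faster Decay and Stationarity

For $\nu\ge1$, let $\mathcal G_\nu$ consist of those $\Gamma\in\mathcal G(\kappa)$ with $|\Gamma_{st}|\le K|s-t|^{-\nu}$ for $s\neq t$. Here we adapt the sample-splitting idea cited above. Estimate factors and betas separately on the first and the last $\lfloor T/3\rfloor$ dates. Regress last-block average returns on a constant and last-block betas, using a constant and first-block betas as instruments. Call the intercept $\widehat\gamma_0^{\rm IV}$.

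**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $\kappa$ fixed. Uniformly over $\Theta\times\mathcal G_\nu$,*

$$\widehat\gamma_0^{\rm IV}-\gamma_0=\zeta_0+O_p(T^{-\nu-1/2})+o_p(n^{-1/2}).$$

*No estimator has error $o_p(n^{-1/2}+T^{-\nu-1/2})$ uniformly over this class.*

Even geometric decay at rate $q\in(0,1)$ leaves a boundary, as Theorem 2 shows with $\kappa q^T$ in place of $\kappa$. Stationarity removes it. Let $(\widehat L,\widehat N)$ minimize $\|\widehat S-L-N\|_{\rm F}$ over symmetric Toeplitz $N$ and symmetric $L$ with $\operatorname{rank}L\le p$ and $\|L\|_{\rm F}\le\|\widehat S\|_{\rm F}$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $\Gamma$ is Toeplitz. Then $\widehat\gamma_0(\widehat N)-\gamma_0=\zeta_0+o_p(n^{-1/2})$, at any relative rate of $n$ and $T$.*

All these improvements on $1/T$ use the unpredictability of the factors. Suppose instead that $p=1$ and $v_t=(-1)^t$. Replace $(B,\Gamma)=(B,\mathbb I_T)$ by $(B-\kappa/T,\ \mathbb I_T+\kappa VV'/T)$, holding $B\gamma$, $\gamma_0+\beta_0\gamma$ and $\sigma^2+B\gamma^2$ fixed. The errors remain stationary and the law of returns is unchanged, but $\gamma_0$ moves by $-(1+o(1))\kappa b\gamma/T$.

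## II Technical Lemmas and Their Proofs

Assumptions 1 and 2 hold throughout, so $\|\Gamma\|\le2K$. Write $\rho=n^{-1/2}+T^{-1/2}$. The notation $\widetilde O_p$ suppresses powers of $\log T$, and a dot denotes a derivative.

Let $\bar\beta$ and $B_n$ be the sample mean and covariance of the $\beta_i$. Cross-sectional least squares gives

$$\alpha_i=\zeta_0+\zeta_1'\beta_i+\alpha_i^\perp,\qquad u_i=\mu_0+\mu_1\beta_i+u_i^\perp.$$

Define $F=\iota(\gamma+\zeta_1)'+V+\mu_1$ and

$$\sigma_n^2=\frac1n\sum_i(\alpha_i^\perp)^2,\qquad c=\frac1n\sum_i\alpha_i^\perp u_i^\perp,\qquad W=\frac1n\sum_iu_i^\perp u_i^{\perp\prime}-\Gamma.$$

Orthogonality of the residuals yields the identities

$$\widehat m=(\gamma_0+\zeta_0)\iota+F\bar\beta+\mu_0,\qquad \widehat S=FB_nF'+\sigma_n^2\iota\iota'+\iota c'+c\iota'+\Gamma+W.\tag{II.1}$$

We use the following standard facts about Gaussian regression.

- Each of $\zeta_1$, $\bar\beta-\beta_0$, $B_n-B$ and $\sigma_n^2-\sigma^2$ is $O_p(n^{-1/2})$. Given the betas, $\zeta_0$ is centered normal with variance $(\Xi+o_p(1))/n$.
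- Given the alphas and betas, $\mu_0$, $c$ and each column of $\mu_1$ are centered normal with covariance $O_p(n^{-1})\Gamma$. They and $\zeta_0$ are independent of $V$.
- The matrix $n(W+\Gamma)$ is Wishart with $n-p-1$ degrees of freedom. Hence $\|W\|_{\rm F}=O_p(Tn^{-1/2})$ and $\|W\|=O_p(\sqrt{T/n}+T/n)=O_p(T\rho n^{-1/2})$ (Vershynin, 2018, Theorem 4.6.1). For $n\ge T$, Bernstein's inequality gives $\|W\|_{\rm MAX}=\widetilde O_p(n^{-1/2})$.

**Lemma 1.** *Let $Z=\widehat V\widehat V'V/T$. Then*

$$\|Z-\mathbb MV\|=O_p\big(T^{-1/2}+\sqrt{T/n}\big),\qquad\|Z-V\|=O_p(T^{1/2}\rho),\qquad Z'F/T=\mathbb I_p+O_p(\rho).$$

*With probability approaching one, $Z'\iota=0$ and $Z$ has the same span as $\widehat V$.*

*Proof.* The matrix $n^{-1}\sum_i\mathbb Mr_ir_i'\mathbb M$ differs from $\mathbb MV(B_n+\bar\beta\bar\beta')V'\mathbb M$ in operator norm by at most

$$2\|V\|\,\Big\|n^{-1}\sum_iu_i\beta_i'\Big\|+\Big\|n^{-1}\sum_iu_iu_i'\Big\|=O_p(1+Tn^{-1/2}).$$

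The second matrix has rank $p$, and its nonzero eigenvalues are of order $T$. By the Davis–Kahan theorem, the projections on $\widehat V$ and $\mathbb MV$ differ by $O_p(T^{-1}+n^{-1/2})$. Eigenvectors with nonzero eigenvalues are orthogonal to $\iota$. The claims follow from $\|V\|=O_p(T^{1/2})$, $\|V-\mathbb MV\|=O_p(1)$ and $V'V/T=\mathbb I_p+O_p(T^{-1/2})$. □

**Lemma 2.** *Suppose $\Gamma-D$ equals $\Delta$ plus a multiple of $\iota\iota'$, where $\Delta$ may be random and $\|\Delta\|=O_p(1+Tn^{-1/2})$. Write $w=w(D)=(\iota-Zh)/T$, $w_0=(\iota-V\gamma)/T$ and $\delta=F'w$. Then:*

*(a) $h=\gamma+O_p(\rho)$ and $\|w-w_0\|=O_p(T^{-1/2}\rho)$.*

*(b) $\delta=-\big(B^{-1}+O_p(\rho)\big)Z'\Delta w/T+O_p(\rho n^{-1/2})$.*

*(c) $\widehat\gamma_0(D)-\gamma_0=\zeta_0+\bar\beta'\delta+O_p(\rho n^{-1/2})$.*

*(d) $Z'\Delta w=V'\Delta w_0+O_p(\rho\|\Delta\|)$.*

*Proof.* By independence, $V'c=O_p(\sqrt{T/n})$. Lemma 1 then gives $Z'c/T=O_p(\rho n^{-1/2})$. From (II.1), $Z'\iota=0$ and $F'\iota/T=\gamma+O_p(\rho)$, we get

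$$T^{-2}Z'(\widehat S-D)Z=B+O_p(\rho),\qquad T^{-2}Z'(\widehat S-D)\iota=B\gamma+O_p(\rho).\tag{II.2}$$

This proves (a). In particular $\|w\|=O_p(T^{-1/2})$, and (d) follows from (a) and Lemma 1.

Since $\iota'w=1$, equation (I.1) reads

$$Z'FB_n\delta=-Z'\Delta w-Z'c-Z'Ww.$$

The last two terms are $O_p(T\rho n^{-1/2})$, which proves (b). Finally, $\widehat m'w=\gamma_0+\zeta_0+\bar\beta'\delta+\mu_0'w$. Here $\mu_0'w_0=O_p((nT)^{-1/2})$ by independence, and $\mu_0'(w-w_0)=O_p(\rho n^{-1/2})$ by (a). This proves (c). □

**Lemma 3.** *Let $n\ge T^{7/4}$ and $\Delta_0=\Gamma-\mathcal S(\Gamma)$. This nonrandom symmetric matrix has zero diagonal and satisfies*

$$\max_t\sum_s|\Delta_{0,st}|\le\kappa,\qquad\max_t\sum_s\Delta_{0,st}^2\le\kappa\tau.\tag{II.3}$$

*Moreover, $\Gamma-\widehat\Gamma=\Delta_0+E$ with $\|E\|=O_p(T^{-5/8})$, and $F'w(\widehat\Gamma)=O_p(T^{-3/2}+(nT)^{-1/2})$.*

*Proof.* Off the diagonal, $|\Delta_{0,st}|=\min(\tau,|\Gamma_{st}|)$. This gives (II.3).

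Let $\Pi=\mathbb I_T-Q$, the projection on $(\iota,Z)$. By Lemma 1, the rows of $Z$ are uniformly $O_p(\sqrt{\log T})$. Hence $\|\Pi\|_{\rm MAX}=\max_t\Pi_{tt}=\widetilde O_p(T^{-1})$. By (II.1), $Q\widehat SQ=QFB_nF'Q+Q\Gamma Q+QWQ$, and $QF=\mathbb MV-Z+Q\mu_1$. We have

$$\begin{aligned}\|QFB_nF'Q\|&=O_p(T^{-1}+T/n),\\ \|Q\Gamma Q-\Gamma\|_{\rm MAX}&\le6K\|\Pi\|_{\rm MAX},\\ \|QWQ\|_{\rm MAX}&\le\|W\|_{\rm MAX}+3\|W\|\max_t\Pi_{tt}^{1/2}=\widetilde O_p(n^{-1/2}).\end{aligned}$$

Thus $\|Q\widehat SQ-\Gamma\|_{\rm MAX}=O_p(T^{-3/4})$. Soft thresholding is a contraction, so $E=\mathcal S(\Gamma)-\widehat\Gamma$ obeys the same entrywise bound.

With probability approaching one, an off-diagonal entry of $E$ vanishes unless $|\Gamma_{st}|>\tau/2$. Each row then has at most $1+2\kappa/\tau$ nonzero entries, so $\|E\|=O_p(T^{-5/8})$.

Since $\operatorname{tr}\Delta_0=0$ and $\|\Delta_0\|\le\kappa$, we have $V'\Delta_0w_0=O_p(T^{-1/2})$. Lemma 2(b) and (d) give the last claim. □

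**Lemma 4.** *Let $\xi=\xi^0-\Delta_0V\gamma$ with $\xi^0$ nonrandom. Let $f_1,\dots,f_T$ be $C^1$ functions that, together with their derivatives, grow at most polynomially. Then*

$$\mathrm E\Big\|\sum_tv_tf_t(\xi_t)\Big\|^2\le p\sum_t\mathrm Ef_t(\xi_t)^2+\kappa\tau\|\gamma\|^2\sum_t\mathrm E\dot f_t(\xi_t)^2.$$

*Proof.* Because $\Delta_0$ has zero diagonal, $\xi_t$ does not depend on $v_t$. The diagonal terms of the square therefore give the first sum. For $s\ne t$, Gaussian integration by parts in $v_{sj}$ and then in $v_{tj}$ gives

$$\mathrm E\big[v_{sj}v_{tj}f_s(\xi_s)f_t(\xi_t)\big]=\big((\gamma)_j\Delta_{0,st}\big)^2\,\mathrm E\big[\dot f_s(\xi_s)\dot f_t(\xi_t)\big].$$

Sum over $j$, $s$ and $t$, using $2|xy|\le x^2+y^2$ and (II.3). □

**Lemma 5.** *Let $n\ge T^{5/2}$ and $\theta=TB_nF'w(\widehat\Gamma)$. There are nonrandom $k\in[1/\log T,\ \kappa+1/\log T]$ and $\phi\in\mathbb R^T$ such that $\widehat k/k\xrightarrow{p}1$ and*

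$$\frac{\|\phi\|^2}{T}\le\frac{k^2}{\pi^2},\qquad \frac{Z'\widehat\phi}{T}=\theta+\frac{V'\phi}{T}+\widetilde O_p(T^{-11/20}).$$

*Proof.* (i) *The structure of $y$.* Lemma 3 gives $\theta=O_p(T^{-1/2})$. With $w=w(\widehat\Gamma)$, $h$ as in Lemma 2 and $\bar v=V'\iota/T$, put

$$a=\Delta_0\iota\in[-\kappa,\kappa]^T,\qquad\xi=Tc-\Delta_0V\gamma,\qquad\lambda=1+\bar v'h=1+O_p(T^{-1/2}).$$

By (II.1), up to a multiple of $\iota$,

$$y=V\theta+\mu_1\theta+Tc+T\Delta_0w+T(E+W)w.$$

Also,

$$T\Delta_0w=\lambda a-\Delta_0V\gamma-\Delta_0V(h-\gamma)-\Delta_0(Z-\mathbb MV)h.$$

We have $\|\Delta_0V\|=O_p(\sqrt{T\tau})$ by (II.3), and $\|Tc\|=O_p(T^{1/4})$. By Lemmas 1–3, each of the vectors

$$\mu_1\theta,\quad T(E+W)w,\quad\Delta_0V(h-\gamma),\quad\Delta_0(Z-\mathbb MV)h,\quad(\lambda-1)(\xi+V\theta)$$

has Euclidean norm $O_p(T^{-1/16})$. Hence, up to a multiple of $\iota$,

$$y=\lambda(a+\xi+V\theta+e),\qquad\|e\|=O_p(T^{-1/16}).$$

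Gaussian tail bounds give $\|\xi+V\theta+e\|_{\rm MAX}=\widetilde O_p(T^{-1/16})$.

Let $a^\circ$ be the midrange of $a$, let $k$ be its half-range plus $1/\log T$, and put $x_t^0=(a_t-a^\circ)/k$. It follows that $\widehat k-k=\widetilde O_p(T^{-1/16})$ and

$$x_t=A_0+A_1(a_t-a^\circ+\xi_t+v_t'\theta+e_t).$$

Here $A_0$, $A_1-1/k$ and $\max_t|x_t-x_t^0|$ are all $\widetilde O_p(T^{-1/16})$.

(ii) *Linearization.* With probability approaching one, all $|x_t|$ and $|x_t^0|$ are at most $1-1/((K+1)\log T)$. Multiply $\psi$ by a smooth cutoff that equals one on this interval. We may then assume that $\psi$ and its first three derivatives are bounded on $\mathbb R$ by a power of $\log T$. Define $\widehat\psi_t=\psi(x_t)$, $\psi_t^0=\psi(x_t^0)$ and

$$d=\frac1{kT}\sum_t\dot\psi(x_t^0),\qquad G(z_0,z_1)=T^{-1/2}\sum_tv_t\,\psi\big(z_0+z_1(a_t-a^\circ+\xi_t)\big).$$

Apply the mean value theorem to the increments $A_1(v_t'\theta+e_t)$. Since $T^{-1}\sum_t\dot\psi(x_t^0)(v_tv_t'-\mathbb I_p)=\widetilde O_p(T^{-1/2})$ and $\|V\|\|e\|/T=O_p(T^{-9/16})$, we obtain

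$$V'\widehat\psi/T=T^{-1/2}G(A_0,A_1)+d\,\theta+\widetilde O_p(T^{-9/16}).\tag{II.4}$$

(iii) *Removing the dependence on $V$.* Condition on $c$, on the event $\|Tc\|_{\rm MAX}\le T^{-1/8}$, whose probability tends to one. Then $\mathrm E\xi_t^2=O(\tau)$. Lemma 4 with $f_t(x)=\psi(x_t^0+x/k)-\psi(x_t^0)$ gives

$$G(0,1/k)=T^{-1/2}V'\psi^0+\widetilde O_p(T^{-1/16}).$$

Consider the square with center $(0,1/k)$ and half-side $T^{-1/20}$. It contains $(A_0,A_1)$ with probability approaching one. On this square,

$$\sup\|G-G(0,1/k)\|\le\int\|\partial_0G(z,1/k)\|\,dz+\int\|\partial_1G(0,z)\|\,dz+\iint\|\partial_0\partial_1G\|.$$

Lemma 4 bounds the second moment of each integrand by a power of $\log T$. The right side is therefore $\widetilde O_p(T^{-1/20})$, and (II.4) becomes

$$V'\widehat\psi/T=V'\psi^0/T+d\,\theta+\widetilde O_p(T^{-11/20}).$$

(iv) *The constant.* We have $\|Z-\mathbb MV\|=O_p(T^{-1/2})$, $\bar v=O_p(T^{-1/2})$ and $\|\widehat\psi-\psi^0\|_{\rm MAX}=\widetilde O_p(T^{-1/16})$. Hence

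$$Z'\widehat\psi/T=V'\mathbb M\psi^0/T+d\,\theta+\widetilde O_p(T^{-11/20}).$$

Put $q=\|\psi^0\|^2/T$. The identity $\dot\psi=\frac\pi2(1+\psi^2)$ gives $d=\pi(1+q)/(2k)$, which is bounded away from zero. By definition, $\widehat\phi=\widehat\psi/\widehat d$ with $\widehat d=d+\widetilde O_p(T^{-1/16})$. The expansion thus holds with $\phi=\mathbb M\psi^0/d$. Finally,

$$\frac{\|\phi\|^2}{T}\le\frac{k^2}{\pi^2}\cdot\frac{4q}{(1+q)^2}\le\frac{k^2}{\pi^2}.\qquad\square$$

**Lemma 6.** *The supremum of $\|\Delta V\|_{\rm F}/\|\Delta\|_{\rm F}$ over nonzero Toeplitz matrices $\Delta$ is $O_p(T^{1/4})$.*

*Proof.* It suffices to treat one column $v$ of $V$. Let $C_j$ have ones on the $j$th diagonal, which has length $T_j=T-|j|$, and zeros elsewhere. Write $\Delta=\sum_jx_jC_j/\sqrt{T_j}$. Then $\|\Delta\|_{\rm F}=\|x\|$ and $\|\Delta v\|^2=x'\Omega x$, where $\Omega_{jl}=v'C_j'C_lv/\sqrt{T_jT_l}$.

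We have $\mathrm E\Omega=\mathbb I$ and $\|C_j'C_l\|_{\rm F}^2\le\min(T_j,T_l)$. Therefore

$$\mathrm E\|\Omega-\mathbb I\|_{\rm F}^2\le2\sum_{j,l}\frac1{\max(T_j,T_l)}\le16T,$$

and $\|\Omega\|=O_p(T^{1/2})$. □

## III Proofs of Theorems in I

*Proof of Theorem 1.* Apply Lemma 2 with $D=0$ and $\Delta=\Gamma$, noting that

$$V'\Gamma w_0=\frac{V'\Gamma\iota-V'\Gamma V\gamma}{T}=-\frac{\operatorname{tr}\Gamma}{T}\gamma+O_p(T^{-1/2}).$$

This gives the expansion. When $\Gamma=\mathbb I_T$, the normalized bias is $n^{1/2}b'\gamma/T$. If it does not tend to zero, then along a subsequence the normalized error either has a shifted normal limit or diverges. □

*Proof of Theorem 2.* We construct a prior and two perturbations that shift the estimation error in opposite directions.

**Step 1: the prior.** Fix $\epsilon\in(0,1/2)$ and an interior point $\vartheta^*$ of $\Theta_0$. Evaluate $\Xi$ and $b$ at $\vartheta^*$, and set

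$$\kappa_\epsilon=(1-\epsilon)\kappa,\qquad s_1^2=\frac\Xi n,\qquad s_2^2=\frac{\kappa_\epsilon^2\|b\|^2}{\pi^2T^3},\qquad s^2=s_1^2+s_2^2.$$

Hold $\beta_0$ and $B$ fixed. Draw $(\gamma_0,\gamma,\sigma^2)$ uniformly from the cube of half-side $s^{1/2}$ around its value at $\vartheta^*$. Independently, draw $a_t/\kappa_\epsilon$ i.i.d. from the density $f(z)=\cos^2(\pi z/2)1_{\{|z|\le1\}}$. Use the matrix $\Gamma(a)$ in (I.2). All these draws are independent of $V$.

Whenever $\|a\|_{\rm MAX}\le\kappa$, the matrix $\Gamma(a)$ is positive semidefinite. Its diagonal entries are at most $3\kappa\le K$, and its other entries are at most $2\kappa/T$ in absolute value. With $\bar a$ the average of the $a_t$, convexity gives

$$\frac1T\sum_{t'}|a_{t'}+a_t|\le\max_\pm\frac1T\sum_{t'}|a_{t'}\pm\kappa_\epsilon|=\kappa_\epsilon+|\bar a|.$$

So the parameters belong to the required class with prior probability tending to one.

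Let $\mathbb P$ be the joint law of $\eta=(\gamma_0,\gamma,\sigma^2,a,V)$ and $(\alpha_i,\beta_i,u_i)_{i\le n}$. Let $\mathcal E=\widetilde\gamma_0-\gamma_0$. Put

$$x_\epsilon=\frac{x}{1-2\epsilon},\qquad h_j=\frac{2x_\epsilon s_j^2}{s},\qquad J_j=\frac{h_j^2}{s_j^2}\qquad(j=1,2).$$

Then $h_1+h_2=2x_\epsilon s$ and $J_1+J_2=4x_\epsilon^2$. Passing to subsequences, we may assume that $J_1$ and $J_2$ converge. We use the same symbols for their limits.

**Step 2: moving the pricing errors.** Let $g_1=-h_1(\Sigma^\beta)^{-1}\beta_0$. Let $\mathbb P_1$ be the image of $\mathbb P$ under

$$\gamma_0\mapsto\gamma_0-h_1,\qquad\gamma\mapsto\gamma-g_1,\qquad\alpha_i\mapsto\alpha_i+h_1+g_1'\beta_i.$$

Returns and $V$ are unchanged. Thus $\mathcal E$ has under $\mathbb P_1$ the law of $\mathcal E+h_1$ under $\mathbb P$.

Let $L_1$ be the density of the part of $\mathbb P_1$ that is absolutely continuous with respect to $\mathbb P$. The cube moves by $O(s)$, so its contribution to $L_1$ equals one with probability tending to one. What remains is a Gaussian likelihood ratio for the $\alpha_i$, with information

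$$\sigma^{-2}\sum_i(h_1+g_1'\beta_i)^2=nh_1^2/\Xi+o_p(1).$$

Hence $\log L_1\xrightarrow{\mathcal L}\mathcal N(-J_1/2,J_1)$ under $\mathbb P$.

**Step 3: moving the autocovariances.** Let $g_2=-h_2B^{-1}b/\|b\|^2$, so that $\beta_0'g_2=-h_2$. Transform $\eta$ by

$$\gamma_0\mapsto\gamma_0+h_2,\quad\gamma\mapsto\gamma+g_2,\quad\sigma^2\mapsto\sigma^2-2\gamma'Bg_2-g_2'Bg_2,\quad a\mapsto a-TVBg_2.$$

Given $V$, this map preserves volume and leaves both expressions in (I.3) unchanged. It shifts $a_t/\kappa_\epsilon$ by

$$\frac{h_2}{\pi s_2}\cdot\frac{v_t'b}{T^{1/2}\|b\|}.$$

Apply the map only when all these shifts are at most $\epsilon$ in absolute value. This event depends only on $V$ and has probability tending to one.

Let $\mathbb P_2$ be the law obtained by drawing $(\alpha_i,\beta_i,u_i)$ from the model at the transformed $\eta$. By (I.3), the law of $\mathcal E$ under $\mathbb P_2$ is within $o(1)$, in total variation, of the law of $\mathcal E-h_2$ under $\mathbb P$.

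Define $L_2$ from $\mathbb P_2$ as in Step 2. The cube again contributes a factor of one with probability tending to one, which leaves the likelihood ratio of the $a_t$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The shift family for the i.i.d. pairs $(a_t/\kappa_\epsilon,v_t)$ is therefore differentiable in quadratic mean, with information $\pi^2$. Such a family is locally asymptotically normal (van der Vaart, 1998, Theorem 7.2). Hence $\log L_2\xrightarrow{\mathcal L}\mathcal N(-J_2/2,J_2)$ under $\mathbb P$.

**Step 4: conclusion.** Apart from the cube factors, $L_1$ depends on $(\alpha,\beta,\sigma)$ and $L_2$ on $(a,V)$. Their limits are therefore independent. The limits have mean one and $\mathrm EL_j\le1$, so the $L_j$ are asymptotically uniformly integrable and the singular parts vanish in the limit.

The total variation distance between $\mathbb P_1$ and $\mathbb P_2$ thus converges to that between $\mathcal N((\sqrt{J_1},0)',\mathbb I_2)$ and $\mathcal N((0,\sqrt{J_2})',\mathbb I_2)$. This distance is $2\Phi(x_\epsilon)-1$. With $t_0=(h_1-h_2)/2$,

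$$\mathbb P(-x_\epsilon s<\mathcal E\le x_\epsilon s)=\mathbb P_2(\mathcal E\le t_0)-\mathbb P_1(\mathcal E\le t_0)+o(1)\le2\Phi(x_\epsilon)-1+o(1).$$

Eventually $x\,s_{n,T}<x_\epsilon s$ throughout the cube. The infimum in the theorem is at most the prior average plus $o(1)$. Let $\epsilon\downarrow0$. □

*Proof of Theorem 3.* The vector $\widehat V\widehat b$ does not depend on the basis chosen for the span of $\widehat V$. By (II.2) and $Z'\widehat m/T=\beta_0+O_p(\rho)$,

$$\widehat V\widehat b=TZ(Z'\widehat SZ)^{-1}Z'\widehat m=Z\big(b+O_p(\rho)\big).\tag{III.1}$$

Hence $\|\widehat b\|=\|b\|+o_p(1)$ and $\widehat\beta_0'\widehat b=\beta_0'b+o_p(1)$. For $w=w(0)$, (II.1) and Lemma 2 give

$$w'\widehat Sw=\delta'B_n\delta+\sigma_n^2+2c'w+w'(\Gamma+W)w=\sigma^2+o_p(1).$$

Thus $\widehat\Xi=\Xi+o_p(1)$. By passing to subsequences, we may treat the ranges of $n$ separately.

If $n<T^{5/2}$, then $\widehat\gamma_0^*-\gamma_0=\zeta_0+o_p(n^{-1/2})$. This follows from Theorem 1 when $n<T^{7/4}$, and from Lemmas 2(c) and 3 otherwise. The claims about $\widehat s$ and coverage follow.

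If $n\ge T^{5/2}$, Lemma 2(c) and $\theta=O_p(T^{-1/2})$ give

$$\widehat\gamma_0(\widehat\Gamma)-\gamma_0=\zeta_0+b'\theta/T+O_p(T^{-2})+o_p(n^{-1/2}).$$

By (III.1) and Lemma 5, the second correction cancels $\theta$:

$$\widehat\gamma_0^*-\gamma_0=\zeta_0-T^{-2}b'V'\phi+\widetilde O_p(T^{-31/20})+o_p(n^{-1/2}).$$

Let $\bar s^2=\Xi/n+k^2\|b\|^2/(\pi^2T^3)$. The remainders are $o_p(\bar s)$, because $k\ge1/\log T$ and $\|b\|\ge K^{-2}$. Given the betas, the two leading terms are independent centered normals, with total variance at most $(1+o_p(1))\bar s^2$. Moreover, $\widehat s/\bar s\xrightarrow{p}1$ and $\bar s\le(1+o(1))s_{n,T}$. This proves the claims about $\widehat s$ and coverage. Combining them with Theorem 2 gives the last statement. □

*Proof of Theorem 4.* For the lower bound, apply Theorem 2 with $\kappa T^{1-\nu}$ in place of $\kappa$. Its covariance matrices satisfy $|\Gamma_{st}|\le2\kappa T^{-\nu}\le K|s-t|^{-\nu}$ for $s\ne t$, so they belong to $\mathcal G_\nu$.

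For the upper bound, use subscripts 1 and 2 for the two blocks of dates, each of length $T_*=\lfloor T/3\rfloor$. Lemma 1 applies to each block and yields $Z_1$ and $Z_2$. The estimator is $\widehat m_2'w$, where $w=(\iota-Z_2h)/T_*$ solves $Z_1'\widehat S_{12}w=0$. By (II.1),

$$\widehat S_{12}=F_1B_nF_2'+\sigma_n^2\iota\iota'+\iota c_2'+c_1\iota'+\Gamma_{12}+W_{12}.$$

The proof of Lemma 2 does not use symmetry. It applies with block 1 on the left of every product, block 2 on the right, and $\Delta=\Gamma_{12}$.

Now $w_0=(\iota-V_2\gamma)/T_*$ is independent of $V_1$, so $V_1'\Gamma_{12}w_0=O_p(T^{-1/2}\|\Gamma_{12}\|)$. The blocks are at least $T/3$ apart, so $\|\Gamma_{12}\|=O(T^{1-\nu})$. Parts (b)–(d) give

$$\widehat\gamma_0^{\rm IV}-\gamma_0=\zeta_0+O_p(\rho T^{-\nu}+\rho n^{-1/2}).\qquad\square$$

*Proof of Theorem 5.* Let $L_0=FB_nF'$ and $N_0=\sigma_n^2\iota\iota'+\Gamma$. This pair is feasible, because $N_0$ is Toeplitz and $0\preceq L_0\preceq\widehat S$. By (II.1), $\|\widehat S-L_0-N_0\|_{\rm F}=O_p(Tn^{-1/2})$. Put $\Delta=N_0-\widehat N$, a Toeplitz matrix. Optimality gives

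$$\|\widehat L-L_0-\Delta\|_{\rm F}=O_p(Tn^{-1/2}).\tag{III.2}$$

Since $\|\widehat L\|_{\rm F}$ and $\|L_0\|_{\rm F}$ are at most $\|\widehat S\|_{\rm F}=O_p(T)$, we also have $\|\Delta\|_{\rm F}=O_p(T)$. With $H=T^{-1/2}V$, Lemma 6 yields

$$\|(\widehat L-L_0)H\|_{\rm F}\le O_p(T^{-1/4})\|\Delta\|_{\rm F}+O_p(Tn^{-1/2})=o_p(T).\tag{III.3}$$

Thus both $H'L_0H/T$ and $H'\widehat LH/T$ equal $B+o_p(1)$.

A symmetric matrix $L$ of rank at most $p$ with $H'LH$ invertible satisfies $L=LH(H'LH)^{-1}H'L$. Subtracting this identity for $L_0$ from the one for $\widehat L$ gives

$$\|\widehat L-L_0\|_{\rm F}\le O_p(1)\|(\widehat L-L_0)H\|_{\rm F}.$$

With (III.2) and (III.3), this implies $\|\Delta\|_{\rm F}\le o_p(1)\|\Delta\|_{\rm F}+O_p(Tn^{-1/2})$. Hence $\|\Delta\|_{\rm F}=O_p(Tn^{-1/2})$.

Lemma 2 now applies with $D=\widehat N$. By Lemma 2(d) and Lemma 6,

$$Z'\Delta w/T=O_p\big((T^{-1/4}+\rho)\|\Delta\|_{\rm F}/T\big)=o_p(n^{-1/2}).$$

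Parts (b) and (c) complete the proof. □
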